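# Short proofs of the finite reduction for optimization over Kantorovich balls

Claude

*Autonomous unpublished manuscript*

**Abstract**

Robust stochastic programs are considered whose ambiguity set is a Kantorovich ball around a measure with $n$ atoms. Wozabal showed that the extreme points of the ball have at most $n+3$ atoms, and used this to reduce the robust problem to such measures. Both results receive short direct proofs here, with the sharp number $n+1$. The first needs one underdetermined linear system. The second rests on an explicit formula that writes every measure in the ball as a mixture of $(n+1)$-point measures in the ball. No theorem on moment problems, no duality and no compactness of the ball is used. The reduction holds when the loss and the constraint are either integrals or quasi-convex semicontinuous functions of the measure. In the convex setting a solution exists if the feasible set is nonempty and bounded. Examples show that semicontinuity of the constraint and boundedness, both omitted from the original statement, cannot simply be dropped.

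**Keywords:** robust optimization; Kantorovich distance; extreme points; exchangeable pairs

## 1 Introduction

This paper simplifies the reduction on which the framework of Wozabal [15] for optimization under ambiguity is built. The problem in question is

$$\begin{array}{rll} \sup_{x\in\mathbb{R}^m}\ \inf_{Q\in\mathcal{B}} & F(x,Q) & \\ \text{s.t.} & G(x,Q)\le 0, & \forall Q\in\mathcal{B},\\ & H(x)\le 0, & \end{array}\tag{1}$$

where $F$, $G$ and $H$ are real-valued and $\mathcal B$ is a set of Borel probability measures on a complete separable metric space $(\Xi,\rho)$. The case treated in [15] is $\Xi=\mathbb R^d$ with $\rho(y,z)=\|y-z\|_1$.

Fix $r\ge1$. The transportation cost and the Kantorovich distance are

$$W(P,Q)=\inf_\gamma\int\rho(y,z)^r\,d\gamma(y,z),\qquad d_K=W^{1/r},$$

where $\gamma$ ranges over the measures with marginals $P$ and $Q$. Given distinct points $\xi_1,\dots,\xi_n$, probabilities $p_i>0$ and a radius $\epsilon>0$, the ambiguity set is

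$$\mathcal B=\{Q: d_K(\hat P_n,Q)\le\epsilon\},\qquad \hat P_n=\sum_{i=1}^n p_i\delta_{\xi_i}.$$

We write $\mathcal B_N$ for the measures in $\mathcal B$ that are concentrated on at most $N$ points.

The main result of [15] has two parts.

i. The exposed points, and more generally the extreme points, of $\mathcal B$ lie in $\mathcal B_{n+3}$ (Theorem 3.3 and Corollary 3.1 there).

ii. In (1), $\mathcal B$ may be replaced by $\mathcal B_{n+3}$, for $F$ linear and lower semicontinuous in $Q$ and $G$ convex in $Q$ (Theorem 3.6 there).

We prove both with $n+1$ in place of $n+3$, and neither proof depends on the other. As printed, part (ii) omits the semicontinuity of $G$ that its proof requires. It also asserts that a solution always exists. Both omissions make the printed statement false, as Example 3.2 shows. Theorem 3.3 below is the corrected statement, under weaker assumptions in the other respects.

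Section 2 compares the arguments with earlier ones, and Section 3 contains the proofs. Section 4 applies them to the portfolio problem of [15], and Section 5 concludes.

## 2 Overview of existing literature

The proof in [15] has four stages. Rogosinski's theorem on moments bounds the support of the exposed points. A Straszewicz theorem makes these dense in the extreme points. A weak limit transfers the bound, and Bauer's principle yields the reduction. Density and Bauer's principle both require compactness.

Owhadi and Scovel [8] obtain $n+2$ atoms for the extreme points, on Borel subsets of Polish spaces. They apply Winkler's theorem on moment sets [14] to the transportation plans. They must then lift an extreme point of the ball to an extreme plan, which takes an existence theorem for extreme points of noncompact sets of measures.

The number $n+1$ is not new. For worst-case expectations it is due to Gao and Kleywegt [4], who use duality. Yue, Kuhn and Wiesemann [16] give a shorter proof from weak compactness and a sparsity theorem for infinite-dimensional linear programs. For piecewise concave losses a finite linear program suffices [2]. These three results concern integrals, and not extreme points or nonlinear functionals.

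For sets defined by moment constraints, perturbation by a bounded density is a classical tool going back to Douglas [3]. Streamlined recent accounts of the extreme points of such sets are given in [1, 6]. The ball, however, is given only as a projection of such a set. Our proof of (i) is this classical perturbation with one change: the density depends only on the destination of the mass. It therefore acts on the ball itself, and the lifting step disappears.

The known routes to (ii) pass through a theorem on moment problems, through duality, or through compactness and Bauer's principle. We replace these by the identity (4) below. The existence of a mixture as in Theorem 3.2 can also be deduced from the representation theory of von Weizsäcker and Winkler [13, 14]. The contribution here is an explicit formula, verified by one conditional expectation, which we have not found in the literature.

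The ingredients of that argument have precedents. For $n=1$ the formula is the classical decomposition of a centered distribution into centered two-point distributions (see [9]). Resampling one coordinate is Stein's exchangeable pair [11], and a similar reweighting of such a pair occurs in the zero bias construction [5]. Lemma 3.1 adapts the known fact that open or closed convex subsets of a compact convex set contain their barycenters (see [7]).

## 3 Reducing the problem

A random measure $R$ is a measurable map from a probability space to the probability measures on $\Xi$. Its mean is the measure $(\mathbb ER)(A)=\mathbb E[R(A)]$. We use three textbook facts about $W$.

* **(K1)** The infimum defining $W$ is attained [12, Theorem 4.1].
* **(K2)** $W(\mathbb ER,\mathbb ER')\le\mathbb E\,W(R,R')$ for random measures $R,R'$ [12, Theorem 4.8].
* **(K3)** The measures with finite $r$-th moment, and hence $\mathcal B$, form a separable metric space under $d_K$ [12, Theorem 6.18].

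Put $c_i(y)=\rho(\xi_i,y)^r$. The plans with first marginal $\hat P_n$ are exactly the measures $\sum_ip_i\,\delta_{\xi_i}\otimes Q_i$, where the $Q_i$ are probability measures. By (K1), $Q\in\mathcal B$ if and only if there are probability measures $Q_1,\dots,Q_n$ with

$$Q=\sum_{i=1}^np_iQ_i,\qquad c:=\sum_{i=1}^np_i\int c_i\,dQ_i\le\epsilon^r.\tag{2}$$

### 3.1 Extreme points

**Theorem 3.1.** *Every extreme point of $\mathcal B$, and in particular every exposed point, has at most $n+1$ atoms and no other mass.*

*Proof.* Let $Q\in\mathcal B\setminus\mathcal B_{n+1}$ be written as in (2). Its support contains $n+2$ points, so there are disjoint balls $A_1,\dots,A_{n+2}\subseteq\Xi$ with $Q(A_j)>0$. For $h=\sum_jt_j\mathbb 1_{A_j}$, the conditions

$$\int h\,dQ_i=0\quad(i=1,\dots,n),\qquad\sum_{i=1}^np_i\int hc_i\,dQ_i=0$$

are $n+1$ homogeneous linear equations in the $n+2$ unknowns $t_j$. Take a nonzero solution with all $|t_j|\le1$. Then the $(1\pm h)Q_i$ are probability measures with the same total cost $c$, so $(1\pm h)Q\in\mathcal B$ by (2). These two measures are distinct and have midpoint $Q$. Hence $Q$ is not extreme. □

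**Example 3.1.** The bound is attained. Let $\Xi=\mathbb R$ and $\xi_1<\dots<\xi_n<z$, with $z$ so large that $t=\epsilon^r/(z-\xi_n)^r<p_n$. Mass reaches $z$ most cheaply from $\xi_n$, so $Q(\{z\})\le t$ on $\mathcal B$. Equality forces the whole budget to be spent on this move, which gives $Q=\hat P_n+t(\delta_z-\delta_{\xi_n})$. As the unique maximizer of a linear functional, this $(n+1)$-point measure is extreme.

### 3.2 An explicit mixture

If the destination of each atom $\xi_i$ is drawn from $Q_i$, the resulting $n$-point measure has mean $Q$, but its cost fluctuates around $c$. We correct the cost by redrawing one destination and interpolating between the two outcomes.

**Theorem 3.2.** *Every $Q\in\mathcal B$ is the mean of a random measure with values in $\mathcal B_{n+1}$.*

*Proof.* Write $Q$ as in (2). Let $Y=(Y_1,\dots,Y_n)$ have independent coordinates $Y_i\sim Q_i$. Obtain $Y'$ from $Y$ by choosing an index $I$ uniformly at random and replacing $Y_I$ by an independent draw from $Q_I$. The pairs $(Y,Y')$ and $(Y',Y)$ have the same law. Set

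$$M=\sum_ip_i\delta_{Y_i},\qquad S=\sum_ip_ic_i(Y_i)-c,$$

and define $M',S'$ in the same way from $Y'$. Then $\mathbb EM=Q$, and $S$ is integrable with $\mathbb ES=0$. If $S=0$ almost surely, $M$ is the required random measure. So assume $\mathbb ES^+>0$.

Each summand is redrawn with probability $1/n$, so

$$\mathbb E[M'\mid Y]=\Big(1-\frac1n\Big)M+\frac1nQ,\qquad\mathbb E[S'\mid Y]=\Big(1-\frac1n\Big)S.$$

Consequently

$$\mathbb E[SM'-S'M\mid Y]=\frac Sn\,Q.\tag{3}$$

Here the measures are evaluated on an arbitrary Borel set, and the integrand is bounded by $|S|+|S'|$. Integrate (3) over $\{S>0\}$. The event $\{S>0,\ S'>0\}$ contributes nothing, since exchanging $Y$ and $Y'$ preserves it and changes the sign of $SM'-S'M$. With $\Lambda=\{S>0\ge S'\}$, what remains is

$$\mathbb E\big[(SM'-S'M)\,\mathbb 1_\Lambda\big]=\frac{\mathbb ES^+}{n}\,Q.\tag{4}$$

On $\Lambda$, put $\lambda=S/(S-S')\in(0,1]$ and

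$$R=\lambda M'+(1-\lambda)M=\frac{SM'-S'M}{S-S'}.$$

Since $Y$ and $Y'$ differ in at most one coordinate, $R$ is concentrated on at most $n+1$ points. The measures $\lambda\delta_{Y_i'}+(1-\lambda)\delta_{Y_i}$ represent $R$ as in (2), with cost $c+\lambda S'+(1-\lambda)S=c$. Thus $R\in\mathcal B_{n+1}$.

Identity (4) now reads $Q=\mathbb E[\omega R]$, with the weight $\omega=n(S-S')\mathbb 1_\Lambda/\mathbb ES^+\ge0$. Evaluating on $\Xi$ gives $\mathbb E\omega=1$. Under the probability with density $\omega$, the mean of $R$ is therefore $Q$. □

For an integral functional the reduction is now immediate, because $\int f\,dQ$ is an average of the numbers $\int f\,dR$. The next lemma extends this to functionals that are not given as integrals.

**Lemma 3.1.** *Let $U\subseteq\mathcal B$ be convex, and either open or closed in $(\mathcal B,d_K)$. If $U\supseteq\mathcal B_{n+1}$, then $U=\mathcal B$.*

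*Proof.* Let $U$ be open, and write $Q\in\mathcal B$ as $Q=\mathbb ER$ with $R\in\mathcal B_{n+1}$. By (K3), $U$ is a countable union of balls $U_k=\{P\in\mathcal B:W(P_k,P)<\eta_k\}$ with $P_k\in\mathcal B$. Let $D_k$ be the event that $k$ is the first index with $R\in U_k$. Discard the indices for which $D_k$ is null, and renumber.

For an event $D$ of positive probability put $R_D=\mathbb E[R\mid D]$. By (K2), $R_D\in\mathcal B$ and

$$W(P_k,R_D)\le\mathbb E[W(P_k,R)\mid D].\tag{5}$$

In particular $R_{D_k}\in U_k$. If there are finitely many $D_k$, then $Q$ is a convex combination of these measures and lies in $U$.

Otherwise let $T_K=D_1\cup\bigcup_{k>K}D_k$. Since $W$ is bounded on $\mathcal B\times\mathcal B$,

$$\mathbb E[W(P_1,R)\mid T_K]\longrightarrow\mathbb E[W(P_1,R)\mid D_1]<\eta_1\qquad(K\to\infty).$$

By (5), $R_{T_K}\in U_1$ for large $K$. Then $Q$ is a convex combination of $R_{T_K},R_{D_2},\dots,R_{D_K}$, and again $Q\in U$.

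Now let $U$ be closed. For every $\delta>0$ the set $\{P\in\mathcal B:d_K(P,U)<\delta\}$ is open, and it is convex by (K2). By the first case it equals $\mathcal B$. Hence $U$ is dense in $\mathcal B$, and so $U=\mathcal B$. □

**Remark.** The lemma gives a second proof of Theorem 3.1. If $Q$ is extreme, then $\mathcal B\setminus\{Q\}$ is open and convex, so it cannot contain $\mathcal B_{n+1}$.

### 3.3 The reduced problem

Recall that a function is quasi-convex if its sublevel sets are convex. Linear and convex functions have this property.

**Corollary 3.1.** *Let $\Phi:\mathcal B\to\mathbb R$ satisfy one of the following conditions.*

*(a) $\Phi(Q)=\int f\,dQ$ for a Borel function $f$ that is integrable under every $Q\in\mathcal B$.*

*(b) $\Phi$ is quasi-convex and upper semicontinuous for $d_K$.*

*(c) $\Phi$ is quasi-convex and lower semicontinuous for $d_K$.*

*Then $\sup_{\mathcal B}\Phi=\sup_{\mathcal B_{n+1}}\Phi$. In cases (a) and (b), every $Q\in\mathcal B$ admits a $P\in\mathcal B_{n+1}$ with $\Phi(P)\ge\Phi(Q)$.*

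*Proof.* (a) Theorem 3.2 gives $\Phi(Q)=\mathbb E\,\Phi(R)$, so $\Phi(R)\ge\Phi(Q)$ for some value of $R$.

(b) The set $\{\Phi<\Phi(Q)\}$ is open, convex and misses $Q$. By Lemma 3.1 it misses a point of $\mathcal B_{n+1}$.

(c) The set $\{\Phi\le\sup_{\mathcal B_{n+1}}\Phi\}$ is closed, convex and contains $\mathcal B_{n+1}$. By Lemma 3.1 it equals $\mathcal B$. □

Convergence in $d_K$ implies weak convergence, so (b) and (c) include the weakly semicontinuous quasi-convex functionals.

**Theorem 3.3.** *Suppose that for every $x$, each of $-F(x,\cdot)$ and $G(x,\cdot)$ satisfies one of (a), (b), (c). Let $N\ge n+1$. Then problem (1) and the reduced problem*

$$\begin{array}{rll} \sup_{x\in\mathbb{R}^m}\ \inf_{Q\in\mathcal{B}_N} & F(x,Q) & \\ \text{s.t.} & G(x,Q)\le 0, & \forall Q\in\mathcal{B}_N,\\ & H(x)\le 0 & \end{array}\tag{6}$$

*have the same feasible set and the same worst-case objective function. In particular they have the same value and the same solutions.*

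*If moreover $F$ is concave in $x$, $G$ and $H$ are convex in $x$, and the feasible set is nonempty and bounded, then a solution exists.*

*Proof.* We have $\mathcal B_{n+1}\subseteq\mathcal B_N\subseteq\mathcal B$. By Corollary 3.1, for every $x$,

$$\inf_{Q\in\mathcal B}F(x,Q)=\inf_{Q\in\mathcal B_N}F(x,Q),\qquad\sup_{Q\in\mathcal B}G(x,Q)=\sup_{Q\in\mathcal B_N}G(x,Q).$$

This is the first assertion.

Real-valued convex and concave functions on $\mathbb R^m$ are continuous. Under the additional assumptions the feasible set is therefore compact. The objective is an infimum of continuous functions, hence upper semicontinuous, and it attains its maximum on that set. □

The setting of [15, Theorem 3.6], with the missing hypothesis on $G$ supplied, is case (b) for both $-F$ and $G$, with $N=n+3$.

**Remark.** Suppose that $\Xi$ is a closed subset of $\mathbb R^d$ and that $F(x,\cdot)$ is linear and weakly lower semicontinuous. Then $\mathcal B$ is weakly compact [16, Theorem 1], so the inner infimum in (1) is attained. By Corollary 3.1 it is attained in $\mathcal B_{n+1}$. In this situation [15] also interchanges the supremum and the infimum in (1) by Sion's theorem [10]. That step does not involve the number of atoms and is unchanged.

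**Example 3.2.** Let $\Xi=\mathbb R^d$, $m=1$ and $F(x,Q)=x$. With $G=H=0$, all the printed hypotheses of [15, Theorem 3.6] hold, but (1) has no solution.

Next let $\alpha(Q)$ be the mass of the non-atomic part of $Q$, which is linear in $Q$. Take $G(x,Q)=x+\alpha(Q)$ and $H(x)=|x|-1$. The printed hypotheses hold again. Spreading each atom of $\hat P_n$ uniformly over a small cube gives a measure in $\mathcal B$ with $\alpha=1$, whereas $\alpha=0$ on $\mathcal B_N$. So the solution of (1) is $x=-1$ and that of (6) is $x=0$, for every $N$.

## 4 A concrete problem

The application in [15] is portfolio selection, with $\Xi=\mathbb R^d$, the $\ell^1$ distance and $r=1$. The weights $w$ range over the unit simplex. The expected return and the constraint on the expected shortfall are given by

$$F(w,Q)=\int w^\top y\,dQ(y),\qquad G(w,Q)=\int(a-w^\top y)^+\,dQ(y)-b,$$

where $a$ is the threshold and $b$ is the admissible risk.

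Bauer's principle does not apply directly to this problem. Choose $j$ with $w_j>0$, and for $k\ge\epsilon/p_1$ consider

$$Q_k^\pm=\hat P_n+\frac\epsilon k\big(\delta_{\xi_1\pm ke_j}-\delta_{\xi_1}\big)\in\mathcal B.$$

These measures converge weakly to $\hat P_n$, while $F(w,Q_k^\pm)=F(w,\hat P_n)\pm\epsilon w_j$. Thus $F(w,\cdot)$ is not weakly semicontinuous in either direction. It is continuous for $d_K$, so the same sequences show that $\mathcal B$ is not compact for $d_K$.

Theorem 3.3 is not affected by this, since both functionals satisfy (a). The robust portfolio problem therefore reduces to $\mathcal B_{n+1}$, and it has a solution whenever it is feasible.

The proof of Theorem 3.2 also shows which measures are needed. Every value of $R$ has the form

$$\sum_{i=1}^np_i\delta_{y_i}+t(\delta_z-\delta_{y_k}),\qquad0\le t\le p_k,$$

subject to

$$\sum_{i=1}^np_i\|\xi_i-y_i\|_1+t\big(\|\xi_k-z\|_1-\|\xi_k-y_k\|_1\big)\le\epsilon.$$

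Conversely, all such measures lie in $\mathcal B$ by (2). The $n(n+3)$ transportation variables of [15] can thus be replaced by one index $k$ and one scalar $t$. This recovers the form of worst-case distribution found by duality in [4], in which at most one atom is split.

## 5 Conclusion

The extreme points of a Kantorovich ball around $n$ atoms have at most $n+1$ atoms, because mass balance and cost impose only $n+1$ linear conditions on a perturbation. Every other point of the ball is a mixture of $(n+1)$-point measures, given explicitly by (4). For integral functionals, and for quasi-convex semicontinuous ones, this mixture reduces the robust problem to measures with $n+1$ atoms without any compactness of the ball.
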